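\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}[1]{{\rm tr}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\Large\textbf{Landauer's Principle for a given reservoir:\\ finite-size corrections from Fisher information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1.2cm}
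\begin{abstract}
With a finite reservoir, erasure dissipates more heat than Landauer's bound $\beta\Delta Q\geq\Delta S$ requires. Reeb and Wolf bounded the excess from below in terms of the reservoir dimension. Here we study the least possible excess for a reservoir with a given Hamiltonian. The initial and final system states have full rank, and all joint unitaries and their mixtures are allowed. The relevant quantity is the Fisher information $J$ of the reservoir's energy distribution at resolution $1/\beta$. For every reservoir with small $J$ the least excess is $O(J)$. For the erasure of a bit, averaged over an interval of residual errors, it is also at least a constant times $J$. If the spectral form factor has no revivals, in a quantitative sense, the least excess is $(\frac12(\Delta S)^2+o(1))J$. Any reservoir of $n$ spins meets this condition once $m\gg\log n$ free spins with random gaps are added. With such an addition, the critical planar Ising model with Brascamp--Kunz boundary conditions has an excess of order $1/(n\log n)$ for $\Delta S\neq0$, and we compute the constant.
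\end{abstract}

\tableofcontents

\section{Introduction}

Lowering the entropy of a memory by $\Delta S$, with the help of a reservoir at inverse temperature $\beta$, releases heat
\begin{equation}\label{landauer}
\Delta Q~\geq~\Delta S/\beta
\end{equation}
into the reservoir \cite{landauer}. Reeb and Wolf \cite{RW} derived this bound from four explicit assumptions and showed that a finite reservoir cannot attain it unless $\Delta S=0$. In dimension $d$, the excess $\beta\Delta Q-\Delta S$ is at least of order $(\Delta S)^2/\log^2d$.

Their bound has to cover all Hamiltonians of a given dimension, so it says little about the reservoir that one actually has. The natural refinement uses the heat capacity $C$ and suggests an excess of $(\Delta S)^2/2C$. But a reservoir with a very large heat capacity can be useless for erasure. Lipka-Bartosik and Perarnau-Llobet \cite{LP} pointed this out when they showed that an interacting reservoir of $n$ particles can beat the $1/n$ law of non-interacting ones. They asked for necessary and sufficient conditions on the reservoir for such an advantage, and they proposed looking at Ising models near criticality.

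\medskip

We show that the deciding quantity is a Fisher information. For a reservoir with Hamiltonian $H$ and thermal state $\rho_R$, let
\begin{equation}\label{defJ}
p(x)~:=~\frac12\,\tr{\rho_R\,e^{-|x-\beta H|}}~,\qquad J~:=~\int_\R\frac{p'(x)^2}{p(x)}\,dx~.
\end{equation}
Thus $p$ is the distribution of the energy, in units of $1/\beta$, blurred on the thermal scale. Since $e^xp(x)$ is proportional to a smoothed density of states, $\beta(1+p'/p)$ is a microcanonical inverse temperature. So $J$ is the relative variance of the reservoir's inverse temperature.

The first main result (Theorem \ref{thmall}) makes no structural assumption on the reservoir. Write $\Sigma(\rho,\sigma)$ for the least excess with which the system can be taken from $\rho$ to $\sigma$, by a joint unitary or a mixture of such. For full-rank states and small $J$ we prove $\Sigma(\rho,\sigma)=O(J)$. For the erasure of a bit with residual error $\epsilon$, averaged over any interval $[\epsilon_1,\epsilon_2]\subset(0,\frac12)$, this is the correct order:
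\begin{equation}\label{introall}
c\,J~\leq~\int_{\epsilon_1}^{\epsilon_2}\Sigma\big(\1/2,\,{\rm diag}(1-\epsilon,\epsilon)\big)\,d\epsilon~\leq~K\,J\qquad\text{if}~J\leq J_0~.
\end{equation}
The positive constants $c,K,J_0$ depend only on the interval. This answers the question of \cite{LP} for reservoirs that have to serve a range of final states.

The second main result (Theorem \ref{thmsharp}) gives the constant. It concerns sequences of reservoirs that are \emph{non-resonant}, meaning that the spectral form factor has no revivals in the sense of Eq.\ (\ref{nonres}). For these, and any fixed full-rank $\rho$ and $\sigma$,
\begin{equation}\label{introsharp}
\min\,\beta\Delta Q~=~\Delta S\,+\,\frac{J}{2}\,(\Delta S)^2\,+\,o(J)~.
\end{equation}
This holds for either sign of $\Delta S$. It assumes neither locality, nor extensivity, nor a limit law for the energy, and so it remains available at phase transitions. Moreover, \emph{every} reservoir of $n$ spins becomes non-resonant when $m\gg\log n$ free spins with random gaps are added to it (Proposition \ref{propspins}).

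Both results rest on an exact formula for $\Sigma$, derived in Section \ref{secexact}. In Section \ref{secphase} we apply them to phase transitions. At phase coexistence, the heat capacity can underestimate the excess by a factor of order $n$. The critical planar Ising model, with suitable boundary conditions and added spins, beats the $1/n$ law by a factor $\log n$.

\section{Setup and notation}

\subsection{Setup of the process}\label{secsetup}

We work in the framework of \cite[Section 2.1]{RW}, with the reservoir held fixed:
\begin{enumerate}
\item[(a)] the system $S$ and the reservoir $R$ have finite dimensions $d_S$ and $d$,
\item[(b)] $H$ and $\beta\in(0,\infty)$ are given, and $R$ starts in $\rho_R=e^{-\beta H}/\tr{e^{-\beta H}}$,
\item[(c)] the joint initial state is $\rho\otimes\rho_R$,
\item[(d)] a joint unitary is applied, which may be chosen at random.
\end{enumerate}
The final state $\rho'_{SR}$ thus ranges over the convex hull $\cK$ of the unitary orbit of $\rho\otimes\rho_R$. Random unitaries belong to the extended setup of \cite[Section 5.1]{RW}. They can only lower the minimal heat. For small $J$ we will need them only when the final system state has a degenerate eigenvalue.

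Put $\Delta Q:=\tr{H(\rho'_R-\rho_R)}$, and $\Delta S:=S(\rho)-S(\sigma)$ for a prescribed final state $\sigma$. The \emph{minimal dissipation} is
\begin{equation}
\Sigma(\rho,\sigma)~:=~\min\big\{\beta\Delta Q-\Delta S~\big|~\rho'_{SR}\in\cK,~\rho'_S=\sigma\big\}~,
\end{equation}
with $\Sigma=\infty$ if $\sigma$ cannot be reached. Both $\rho$ and $\sigma$ have full rank throughout. Recall that a finite reservoir cannot lower the rank of the system state \cite[Section 3.3]{RW}.

\subsection{Differences to previous works}

The equality form of Landauer's Principle \cite{ELV,RW} expresses the excess through the final joint state, but does not minimize it. Lower bounds that use the equilibrium thermodynamics of the reservoir appear in \cite[Section 4.2]{RW} and \cite{TSL,SDR}. Corrections of order $1/C$ were obtained in \cite{RAM} for baths with Gaussian energy fluctuations. In the Gaussian regime $J$ is asymptotic to $1/C$ (Proposition \ref{propscaling}). In general one has only the Cram\'er--Rao inequality between them, which is a form of the energy--temperature uncertainty relation \cite{gilmore}.

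In \cite{LP}, entropy-decreasing processes with $n$ non-interacting particles are shown to have an excess of order at least $1/n$. An interacting reservoir is then designed which erases a bit with excess asymptotic to $2\pi^2/n^2$. We do not design the reservoir, but take it as given. Note that the levels in \cite{LP} are spaced by about $(\log2)/\beta$, to match one particular process. Such matching is the reason for the average over $\epsilon$ in (\ref{introall}).

That optimal unitaries sort eigenvalues is classical \cite{lenard}. It was applied to erasure with a fixed reservoir in \cite{MMO}, and Horn's theorem was applied to finite baths in \cite{SM}. The function $g$ of Eq.\ (\ref{defg}) is known from work on unitary orbits \cite{HS} and on embezzlement \cite{LSWW}. There the trace distance between orbits is identified with an $L^1$ distance between such functions, which characterizes the states that can assist every transformation with vanishing error. The qualitative criterion $J\to0$ is a close relative of that result. The rate of dissipation is a second-order quantity, however, and the trace distance does not determine it. Lemma \ref{lemintegral} provides a counterpart for the relative entropy, and resembles Frenkel's integral formula \cite{frenkel}.

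From analysis we borrow a Fourier argument of renewal theory \cite{stone}, Peetre's maximal function \cite{peetre}, and Glaeser's bound on the derivative of a non-negative function \cite{glaeser}. We derive the versions that we need.

\subsection{Notation}

Logarithms are natural, and $D(\cdot\|\cdot)$ is the relative entropy. We write $\br{x}:=1+|x|$, $\hat u(t):=\int e^{itx}u(x)\,dx$, and $I(f):=\int_{f>0}f'^2/f$. Positive constants $c,K$ may change from line to line. They never depend on the reservoir, except that for a sequence of reservoirs they are only required to be independent of its index.

We normalize $\tr{e^{-\beta H}}=1$ and call the eigenvalues of $\beta H$ the $x_j$. The energy distribution is $\nu:=\sum_je^{-x_j}\delta_{x_j}$, and its variance is the heat capacity $C$. With $z:=\hat\nu$, the function $|z(t)|^2=|\tr{\rho_Re^{it\beta H}}|^2$ is the \emph{spectral form factor}. Besides $p$ we use the probability density
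\begin{equation}\label{defg}
g(x)~:=~e^{-x}\,\#\{j\,|\,x_j\leq x\}~,
\end{equation}
which is the convolution of $\nu$ with the standard exponential distribution. Directly from the definitions,
\begin{equation}\label{basic}
|p'|\leq p~,\qquad g=p-p'~,\qquad p=Tg~,\quad\text{where}~~Tu(x):=\int_0^\infty e^{-s}u(x+s)\,ds~.
\end{equation}
In particular $g\leq2p$ and $p(x+s)\leq e^{|s|}p(x)$. As $p$ has variance $C+2$, the Cram\'er--Rao inequality gives
\begin{equation}\label{cramerrao}
J~\geq~\frac1{C+2}~.
\end{equation}

For $A\geq1$, let $\cS_A$ be the set of system states whose eigenvalues are all at least $e^{-A}$. To $\rho\in\cS_A$ with eigenvalues $\rho_a$ we attach the probability measure $\mu_\rho:=\sum_a\rho_a\delta_{-\log\rho_a}$. It is supported in $[0,A]$ and has mean $S(\rho)$. We abbreviate $u_\rho:=u*\mu_\rho$. Then $e^xg_\rho(x)$ is the number of eigenvalues of $\rho\otimes\rho_R$ that are at least $e^{-x}$.

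\section{The minimal dissipation in exact form}\label{secexact}

\subsection{An integral formula}

We begin with a relaxed problem, in which missing the final state is penalized rather than forbidden:
\begin{equation}
\cD(\rho,\sigma)~:=~\min_U\,D\big(U(\rho\otimes\rho_R)U^\dagger\,\big\|\,\sigma\otimes\rho_R\big)~.
\end{equation}
For real $u,v\in L^1(\R)$ define
\begin{equation}\label{defLambda}
\Lambda(u,v)~:=~\int_\R dx\int_{-A}^Ady~\Big[\sgn(y)\big(u(x)-e^yv(x+y)\big)\Big]_+~.
\end{equation}
This functional is jointly convex and invariant under a common translation of $u$ and $v$. It is Lipschitz in each argument for the $L^1$ norm, with constant $2Ae^A$.

\begin{lemma}[Integral formula]\label{lemintegral}
For every reservoir and all $\rho,\sigma\in\cS_A$, we have $\cD(\rho,\sigma)=\Lambda(g_\rho,g_\sigma)$.
\end{lemma}
\begin{proof}
Let $P_k$ and $Q_k$ be the eigenvalues of $\rho\otimes\rho_R$ and $\sigma\otimes\rho_R$ in decreasing order. Von Neumann's trace inequality gives $\cD=\sum_kP_k\log(P_k/Q_k)$. Since $e^{-A}\sigma\leq\rho\leq e^A\sigma$, we have $|\log(P_k/Q_k)|\leq A$. Now
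\begin{equation*}
g_\rho(x)-e^yg_\sigma(x+y)~=~e^{-x}\sum_k\Big(\1[P_k\geq e^{-x}]-\1[e^yQ_k\geq e^{-x}]\Big)~.
\end{equation*}
Both indicators select an initial segment of indices, so all nonzero terms have the same sign. The positive part in (\ref{defLambda}) may therefore be taken term by term. Integrating first over $x$ and then over $y$,
\begin{equation*}
\Lambda(g_\rho,g_\sigma)~=~\sum_k\int_{-A}^A\big[\sgn(y)(P_k-e^yQ_k)\big]_+dy~=~\sum_k\Big(P_k\log\frac{P_k}{Q_k}-P_k+Q_k\Big)~=~\cD~.\qedhere
\end{equation*}
\end{proof}

\subsection{Prescribing the final state}

The constraint $\rho'_S=\sigma$ is restored by a Lagrange multiplier.

\begin{proposition}[Exact minimal dissipation]\label{propdual}
For every reservoir and all full-rank $\rho,\sigma$,
\begin{equation}\label{dual}
\Sigma(\rho,\sigma)~=~\sup_\omega\,\big[\cD(\rho,\omega)-D(\sigma\|\omega)\big]~\geq~\cD(\rho,\sigma)~,
\end{equation}
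where $\omega$ runs over the full-rank states of $S$.

Suppose that, for some $\delta>0$, $\cD(\rho,\omega)<\delta$ whenever $D(\sigma\|\omega)\leq\delta$. Then the supremum is attained at a state $\omega$ with $D(\sigma\|\omega)\leq\delta$. If this $\omega$ has simple spectrum, a single unitary attains $\Sigma(\rho,\sigma)$.
\end{proposition}
\begin{proof}
For Hermitian $h$ on $S$, consider
\begin{equation*}
L(\rho'_{SR},h)~:=~\beta\Delta Q-\Delta S+\tr{h(\rho'_S-\sigma)}~.
\end{equation*}
It is affine in each variable, and $\cK$ is compact and convex. By the minimax theorem, $\Sigma=\sup_h\min_\cK L$. The minimum is attained on the unitary orbit. There, with $\omega:=e^{-h}/\tr{e^{-h}}$, invariance of the entropy gives
\begin{equation*}
L~=~D(\rho'_{SR}\|\omega\otimes\rho_R)-D(\sigma\|\omega)~.
\end{equation*}
This proves the equality in (\ref{dual}). The inequality follows by taking $\omega=\sigma$.

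The function $h\mapsto\min_\cK L$ is concave and is non-negative at $h=-\log\sigma$. Under the additional hypothesis it is negative where $D(\sigma\|\omega)=\delta$. By concavity along segments from $-\log\sigma$, it is also negative where $D(\sigma\|\omega)>\delta$. The remaining states $\omega$ form a compact set of full-rank states, on which the supremum is attained.

Fix a maximizer $\omega$ and an optimal final state $Y\in\cK$, and put $G:=-\log(\omega\otimes\rho_R)$. Then $Y$ minimizes $\tr{YG}$ over $\cK$, so it is a mixture of minimizers from the unitary orbit. Each of these commutes with $G$, and on a given eigenspace of $G$ they all have the same list of eigenvalues. In a product eigenbasis of $\omega\otimes\rho_R$, the diagonal of the corresponding block of $Y$ is thus majorized by that list.

Horn's theorem, applied in each eigenspace, yields a state $Y'$ in the unitary orbit that commutes with $G$ and has the same diagonal as $Y$. The reservoir energies of $Y$ and $Y'$ agree. Both states are invariant under conjugation by $\omega^{it}\otimes\rho_R^{it}$, so their marginals on $S$ commute with $\omega$. If $\omega$ has simple spectrum, both marginals are diagonal, and hence equal.
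\end{proof}

\section{Finite-size corrections for arbitrary reservoirs}

The formula of Section \ref{secexact} mixes the properties of the process with those of the reservoir. Up to constants, the two can be separated.

\begin{theorem}[The order of the finite-size correction]\label{thmall}\
\begin{enumerate}
\item[(a)] For every $A\geq1$ there are $K,J_0>0$ such that each reservoir with $J\leq J_0$ satisfies
\begin{equation}
\Sigma(\rho,\sigma)~\leq~KJ\qquad\text{for all}~\rho,\sigma\in\cS_A~.
\end{equation}
If $\sigma$ has simple spectrum, the minimum is attained by a single unitary, provided $J_0$ is also small in terms of the least gap between the eigenvalues of $\sigma$.
\item[(b)] Let $0<\epsilon_1<\epsilon_2<\frac12$ and $\sigma_\epsilon:={\rm diag}(1-\epsilon,\epsilon)$. There is $c>0$, depending only on $\epsilon_1$ and $\epsilon_2$, such that every reservoir satisfies
\begin{equation}
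\int_{\epsilon_1}^{\epsilon_2}\Sigma(\1/2,\sigma_\epsilon)\,d\epsilon~\geq~cJ~.
\end{equation}
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Sections \ref{secupper} and \ref{seclower}. Together they give at once:

\begin{corollary}[Criterion for a given rate]
For any sequence of reservoirs and any positive numbers $\alpha_n\to0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $J_n=O(\alpha_n)$;
\item[(ii)] $\sup_{\rho,\sigma\in\cS_A}\Sigma_n(\rho,\sigma)=O(\alpha_n)$ for every system and every $A$;
\item[(iii)] $\int_{\epsilon_1}^{\epsilon_2}\Sigma_n(\1/2,\sigma_\epsilon)\,d\epsilon=O(\alpha_n)$ for some $0<\epsilon_1<\epsilon_2<\frac12$.
\end{enumerate}
\end{corollary}

\subsection{Weighted norms}

For $0<\theta\leq\frac12$ let $p_\theta:=p*\frac\theta2e^{-\theta|\cdot|}$ and $\|u\|_\theta^2:=\int u^2/p_\theta$. We have $|p_\theta'|\leq\theta p_\theta$, and $p_\theta\geq\frac\theta{1+\theta}p$ by (\ref{basic}). Translation by $s$ therefore has norm at most $e^{\theta|s|/2}$, and for any measure $w$,
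\begin{equation}\label{young}
\|w*u\|_\theta~\leq~\|u\|_\theta\int e^{\theta|s|/2}\,d|w|(s)~.
\end{equation}
Since $p_\theta-p$ is the convolution of $p'$ with $-\frac12\sgn(s)e^{-\theta|s|}$, it follows that
\begin{equation}\label{ptheta}
\|p_\theta-p\|_\theta~\leq~(2/\theta)\,\|p'\|_\theta~.
\end{equation}

\begin{lemma}[Change of weight]\label{lemweight}
We have $\frac\theta{1+\theta}\|p'\|_\theta^2\leq J\leq(2+8\theta^{-2})\|p'\|_\theta^2$.
\end{lemma}
\begin{proof}
The first inequality follows from $p_\theta\geq\frac\theta{1+\theta}p$. Where $p_\theta\leq2p$, we have $p'^2/p\leq2p'^2/p_\theta$. Elsewhere $p'^2/p\leq p\leq p_\theta/2\leq2(p_\theta-p)^2/p_\theta$. Integrate and use (\ref{ptheta}).
\end{proof}

\subsection{The upper bound}\label{secupper}

Take $\theta=\frac12$ and $q:=p_\theta$. Constants here depend only on $A$. For $\rho\in\cS_A$,
\begin{equation*}
g_\rho-q~=~-\mu_\rho*p'\,+\,(\mu_\rho*p-p)\,+\,(p-q)~.
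\end{equation*}
The middle term is the convolution of $p'$ with a function of modulus at most $1$ supported in $[0,A]$. So (\ref{young}), (\ref{ptheta}) and Lemma \ref{lemweight} give $\|g_\rho-q\|_\theta^2\leq KJ$. The same holds for $\sigma$.

The logarithmic derivative of $e^xq(x)$ is at least $\frac12$. Hence, for $|y|\leq A$,
\begin{equation*}
\sgn(y)\,\frac{e^yq(x+y)-q(x)}{e^yq(x+y)+q(x)}~\geq~\tanh\frac{|y|}4~\geq~c|y|~.
\end{equation*}
The integrand of $\Lambda(g_\rho,g_\sigma)$ is thus at most
\begin{equation*}
\big(|g_\rho-q|-c|y|q\big)_+(x)~+~e^A\big(|g_\sigma-q|-c|y|q\big)_+(x+y)~.
\end{equation*}
Shift the variable $x$ in the second term and use $\int_\R(|u|-c|y|q)_+dy=u^2/(cq)$. By Lemma \ref{lemintegral}, every reservoir satisfies
\begin{equation}\label{Dupper}
\cD(\rho,\sigma)~\leq~c^{-1}\big(\|g_\rho-q\|_\theta^2+e^A\|g_\sigma-q\|_\theta^2\big)~\leq~KJ~.
\end{equation}

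By Pinsker's inequality there is $\delta=\delta(A)>0$ such that $D(\sigma\|\omega)\leq\delta$ implies $\omega\in\cS_{A+1}$. If $\sigma$ has simple spectrum, we reduce $\delta$ so that every such $\omega$ has simple spectrum too. Eq.\ (\ref{Dupper}), with $A+1$ in place of $A$, gives $\cD(\rho,\omega)\leq KJ<\delta$ for these $\omega$ once $J$ is small. Proposition \ref{propdual} now proves Theorem \ref{thmall}(a).

\subsection{The lower bound}\label{seclower}

Averaging over $\epsilon$ smooths one argument of $\Lambda$. This yields a quadratic lower bound, from which we recover $p'$ by inverting a convolution. Constants here depend only on $\epsilon_1$ and $\epsilon_2$.

Let $\rho=\1/2$, so that $\mu_\rho=\delta_{\log2}$, and choose $A\geq1$ with $e^{-A}\leq\epsilon_1$. Fix a smooth probability density $\chi$ supported in $[\epsilon_1,\epsilon_2]$. Then $\kappa:=\int\chi(\epsilon)\mu_{\sigma_\epsilon}d\epsilon$ is a smooth probability density supported in $[0,A]$, with mean strictly below $\log2$. By (\ref{dual}), Lemma \ref{lemintegral} and convexity,
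\begin{equation}\label{avg}
\int\chi(\epsilon)\,\Sigma(\rho,\sigma_\epsilon)\,d\epsilon~\geq~\Lambda(g_\rho,\kappa*g)~.
\end{equation}

Put $v:=g_\rho-\kappa*g$ and $F_x(y):=g_\rho(x)-e^y(\kappa*g)(x+y)$. Then $F_x(0)=v(x)$ and $F_x'(y)=-e^y((\kappa+\kappa')*g)(x+y)$. By (\ref{basic}) there is $K$ with
\begin{equation*}
|F_x'(y)|\leq Kp(x)\quad(|y|\leq A)~,\qquad|v(x)|\leq AKp(x)~.
\end{equation*}
In (\ref{defLambda}), keep only those $y$ which have the sign of $v(x)$ and satisfy $|y|\leq|v(x)|/(Kp(x))$. There the integrand is at least $|v(x)|-Kp(x)|y|$. Consequently
\begin{equation}\label{quadlower}
\Lambda(g_\rho,\kappa*g)~\geq~\frac1{2K}\int\frac{v^2}p~\geq~\frac{\theta}{2K(1+\theta)}\,\|v\|_\theta^2\qquad\big(0<\theta\leq\tfrac12\big)~.
\end{equation}

Let $b(t):=2^{-it}\hat\kappa(t)$. We have $\hat v=2^{it}(1-b)\hat g$ and $\widehat{p'}=\frac{-it}{1+it}\hat g$, and therefore
\begin{equation}\label{multiplier}
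\widehat{p'}(t)~=~2^{-it}\left(-1+\frac1{1+it}-\frac{it\,b(t)}{(1+it)(1-b(t))}\right)\hat v(t)~.
\end{equation}
Now $b$ is the characteristic function of a smooth, compactly supported density with nonzero mean. It is entire and decays faster than any power in horizontal strips. The only real zero of $1-b$ is a simple zero at the origin. We can thus fix $\theta\in(0,\frac12]$ such that $1-b$ has no other zero in $|{\rm Im}\,t|\leq\theta$.

The last fraction in (\ref{multiplier}) is holomorphic and rapidly decreasing on this closed strip. Shifting the contour shows that it is the Fourier transform of a function bounded by $Ke^{-\theta|x|}$. The first two terms are the transforms of $-\delta_0$ and $e^x\1[x<0]$. So $p'=w*v$ for a fixed measure $w$ with $\int e^{\theta|s|/2}d|w|<\infty$. Lemma \ref{lemweight} and (\ref{young}) give $J\leq K\|v\|_\theta^2$. With (\ref{avg}) and (\ref{quadlower}), this proves Theorem \ref{thmall}(b).

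\section{The sharp correction for non-resonant reservoirs}

A revival of the spectral form factor forces dissipation. Indeed, by the Cauchy--Schwarz inequality,
\begin{equation}\label{revival}
J~\geq~\|p'\|_1^2~\geq~\frac{t^2\,|z(t)|^2}{(1+t^2)^2}\qquad(t\in\R)~.
\end{equation}
For example, if all $x_j$ lie in an arithmetic progression of fixed spacing, then $J$ is bounded below however large the reservoir is. In such cases the dissipation can depend on how the eigenvalues of $\rho$ and $\sigma$ fit the level spacing, and not just on $\Delta S$.

We call a sequence of reservoirs \emph{non-resonant} if, for every fixed $\tau>0$,
\begin{equation}\label{nonres}
(1+C_n)^{10}\,\cR_n(\tau)~\to~0~,\qquad\text{where}\quad\cR_n(\tau):=\int_{|t|\geq\tau}\frac{|z_n(t)|^2}{1+t^2}\,dt~.
\end{equation}
The exponent $10$ has not been optimized. The condition concerns the structure of the spectrum on the scale $1/\beta$ and below. It leaves the large-scale shape of the energy distribution free.

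\begin{theorem}[Sharp finite-size correction]\label{thmsharp}
For a non-resonant sequence of reservoirs, $J_n\to0$. For any fixed full-rank states $\rho$ and $\sigma$,
\begin{equation}
\Sigma_n(\rho,\sigma)~=~\Big(\frac12(\Delta S)^2+o(1)\Big)\,J_n~.
\end{equation}
If $\sigma$ has simple spectrum, a single unitary attains the minimum for all large $n$.
\end{theorem}

Section \ref{secband} proves the corresponding statement for band-limited densities, and Section \ref{secproofsharp} reduces the theorem to it. Section \ref{secspins} shows how (\ref{nonres}) can always be arranged.

\subsection{Band-limited densities}\label{secband}

We first extend $J$ to a functional that is continuous on $L^1$. Let $\Psi(a,b):=\max_{|\lambda|\leq1}(2\lambda b-\lambda^2a)$. For $a>0$ we have $0\leq\Psi\leq\min\{2|b|,b^2/a\}$, and $\Psi=b^2/a$ if $|b|\leq a$. Put
\begin{equation}
\cJ(f)~:=~\int_\R\Psi(Tf,\,Tf-f)\,dx~.
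\end{equation}
Then $\cJ(g)=J$ by (\ref{basic}), and $|\cJ(f)-\cJ(g)|\leq5\|f-g\|_1$.

The next estimate is the main step. Its error is relative to $I(f)$, however small that is, and $f$ is allowed to have zeros.

\begin{proposition}[Uniform second-order expansion]\label{propband}
For each $A\geq1$ there are $\tau_0,K>0$ with the following property. Let $0<\tau\leq\tau_0$, and let $f\geq0$ be integrable with $\hat f$ supported in $[-\tau,\tau]$. Then $I(f)\leq K\tau\|f\|_1$, and for all $\rho,\sigma\in\cS_A$,
\begin{equation}\label{bandest}
\Big|\Lambda(f_\rho,f_\sigma)-\tfrac12(\Delta S)^2I(f)\Big|\,+\,\big|\cJ(f)-I(f)\big|~\leq~K\tau^{1/9}\,I(f)~.
\end{equation}
\end{proposition}
\begin{proof}
We may assume $f\neq0$. Fix a real, even Schwartz function $\varphi$ such that $0\leq\hat\varphi\leq1$, $\hat\varphi=1$ on $[-1,1]$, and $\hat\varphi=0$ outside $[-2,2]$. Put $\varphi_\tau(x):=\tau\varphi(\tau x)$, so that $f=f*\varphi_\tau$.

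\medskip\noindent\emph{Step 1: a local measure of the error.} Define
\begin{equation*}
M(x)~:=~\sup_y\frac{|f'(x+y)|}{\tau\br{\tau y}^3}~>~0~,\qquad W(x)~:=~\frac{\tau^2M(x)^2}{f(x)+M(x)}~.
\end{equation*}
Then $M(x+y)\leq\br{\tau y}^3M(x)$. From $f^{(k)}=f'*\varphi_\tau^{(k-1)}$ we get
\begin{equation}\label{bernstein}
|f^{(k)}(x+y)|~\leq~K\tau^kM(x)\br{\tau y}^3\qquad(k=1,2,3)~.
\end{equation}
From $f'=f*\varphi_\tau'$ we get $M(x)\leq K\tau\int\br{\tau(x-s)}^{-3}f(s)\,ds$, so $\int M\leq K\|f\|_1$. We claim that
\begin{equation}\label{Wbound}
\int W~\leq~K\,I(f)~.
\end{equation}
Given $x$, let $y_0$ attain the supremum defining $M(x)$. For a small constant $c$ and $|y-y_0|\leq c/\tau$, Eq.\ (\ref{bernstein}) gives
\begin{equation*}
|f'(x+y)|\geq\tfrac12\tau M(x)\br{\tau y_0}^3~,\qquad0<f(x+y)\leq f(x)+KM(x)\br{\tau y_0}^4~.
\end{equation*}
Here $f>0$ because $f'$ vanishes at every zero of $f$. Hence $(f'^2/f)(x+y)\geq cW(x)\br{\tau y}^2$ on this interval, and
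\begin{equation*}
W(x)~\leq~K\tau\int\br{\tau y}^{-2}\,(f'^2/f)(x+y)\,dy~.
\end{equation*}
Integration over $x$ proves (\ref{Wbound}).

\medskip
We will compare three functions of $x$: the inner integral $\ell(x)$ of $\Lambda(f_\rho,f_\sigma)$, the integrand $j(x)$ of $\cJ(f)$, and $f'^2/f$. Set $\eta:=\tau^{4/9}$. Call $x$ \emph{good} if $f(x)\geq\eta M(x)$, and \emph{bad} otherwise. Below, functions without an argument are evaluated at $x$.

\medskip\noindent\emph{Step 2: good points.} Let $F(y):=f_\rho(x)-e^yf_\sigma(x+y)$. The means of $\mu_\rho$ and $\mu_\sigma$ differ by $\Delta S$. So Taylor's formula and (\ref{bernstein}) give
\begin{equation*}
F(0)=-\Delta S\,f'+O(\tau^2M)~,\qquad F'(y)=-e^yf\,\big(1+O(\tau/\eta)\big)\quad(|y|\leq A)~.
\end{equation*}
For small $\tau$, the function $F$ is strictly decreasing on $[-A,A]$ and has a zero $y_1=O(\tau/\eta)$. Only the $y$ between $0$ and $y_1$ contribute to $\ell$. Thus $\ell=(1+O(\tau/\eta))F(0)^2/(2f)$.

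Similarly, $Tf=f(1+O(\tau/\eta))$ and $Tf-f=f'+O(\tau^2M)$, so that $j=(Tf-f)^2/Tf$. Since $|f'|\leq\tau M$ and $\tau^2M^2/f\leq2W/\eta$, we obtain
\begin{equation}\label{good}
\Big|\ell-\tfrac12(\Delta S)^2\frac{f'^2}f\Big|+\Big|j-\frac{f'^2}f\Big|~\leq~K\tau\eta^{-2}\,W~.
\end{equation}

\medskip\noindent\emph{Step 3: bad points.} Put $B:=|f''|+\eta^{1/3}\tau^2M$. We show that
\begin{equation}\label{bad}
\ell+j+f'^2/f~\leq~KB~,
\end{equation}
where $f'^2/f:=0$ at zeros of $f$. For $|s|\leq\eta^{1/3}/\tau$, Eq.\ (\ref{bernstein}) gives
\begin{equation*}
0~\leq~f(x+s)~\leq~f+sf'+Ks^2B~.
\end{equation*}
At a bad point, $s=\pm\sqrt{f/B}$ lies in this range. Therefore $|f'|\leq K\sqrt{fB}$, which bounds the last term of (\ref{bad}). As $\tau\leq\eta^{1/3}$, Taylor's formula now gives
\begin{equation*}
|f(x+s)-f|~\leq~K\big(\sqrt{fB}+B\big)\br{s}^6\qquad(s\in\R)~.
\end{equation*}
Fix a large constant $K_1$. If $f\leq K_1B$, then $\ell$ and $j$ are at most $K(f+\sqrt{fB}+B)\leq KB$. If $f>K_1B$, then $Tf\geq f/2$ and $|Tf-f|\leq K\sqrt{fB}$, so $j\leq KB$. In this case also
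\begin{equation*}
\ell~\leq~\int_{-A}^A\big(K\sqrt{fB}-|e^y-1|f\big)_+\,dy~\leq~KB~.
\end{equation*}
This proves (\ref{bad}).

It also follows that $I(f)$ is finite. Indeed, $f'^2/f\leq KB\leq K\tau^2M$ at bad points, and $f'^2/f\leq\tau^2M/\eta$ at good points. Hence $I(f)\leq K\tau\int M\leq K\tau\|f\|_1$.

\medskip\noindent\emph{Step 4: the bad points contribute little.} Divide $\R$ into intervals of length $1/\tau$, and let $\Omega$ be one that contains a bad point $x_0$. Put $M_0:=M(x_0)$. On $\Omega$ we have $M_0/8\leq M\leq8M_0$ and $f\leq KM_0$, so $\int_\Omega W\geq c\tau M_0$. By Step 3, $|f'|\leq K\eta^{1/2}\tau M_0$ at the bad points of $\Omega$.

Split $\Omega$ into $N:=\lceil\eta^{-1/4}\rceil$ equal pieces. On a piece where $f''$ has a zero, $|f''|\leq K\tau^2M_0/N$ by (\ref{bernstein}). On any other piece $f'$ is monotone, so the integral of $|f''|$ over its bad points is at most $K\eta^{1/2}\tau M_0$. Altogether,
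\begin{equation*}
\int_{\Omega\cap{\rm bad}}B~\leq~K\big(N^{-1}+N\eta^{1/2}+\eta^{1/3}\big)\tau M_0~\leq~K\eta^{1/4}\int_\Omega W~.
\end{equation*}
Sum over $\Omega$ and use (\ref{Wbound})--(\ref{bad}), together with $|\Delta S|\leq A$. The left side of (\ref{bandest}) is then at most $K(\tau\eta^{-2}+\eta^{1/4})I(f)$, and both terms in the parenthesis equal $\tau^{1/9}$.
\end{proof}

One consequence is a lower bound for each single process that needs no assumption on the reservoir.

\begin{corollary}[Improved Landauer bound]
Let $\rho,\sigma\in\cS_A$ and $0<\tau\leq\tau_0$, and let $\kappa$ be a probability density with $\hat\kappa$ supported in $[-\tau,\tau]$. For every reservoir and every process taking $\rho$ to $\sigma$,
\begin{equation}
\beta\Delta Q~\geq~\Delta S+\Big(\tfrac12(\Delta S)^2-K\tau^{1/9}\Big)\,I(g*\kappa)~,
\end{equation}
where $\tau_0$ and $K$ depend only on $A$.
\end{corollary}
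\begin{proof}
Convexity and translation invariance give $\Lambda(g_\rho,g_\sigma)\geq\Lambda(g_\rho*\kappa,g_\sigma*\kappa)$. Apply (\ref{dual}), Lemma \ref{lemintegral}, and Proposition \ref{propband} with $f=g*\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thmsharp}}\label{secproofsharp}

Choose $A$ such that $\rho$ and a neighbourhood of $\sigma$ lie in $\cS_A$, and fix a small $\tau>0$. Lemma \ref{lemapprox} in Appendix \ref{appapprox} provides functions $f_n\geq0$, with $\hat f_n$ supported in $[-2\tau,2\tau]$, such that
\begin{equation*}
\|f_n-g_n\|_1~\leq~K_\tau(1+C_n)^{1/4}\,\cR_n(\tau)^{1/8}~=~o(J_n)~.
\end{equation*}
The last step uses (\ref{cramerrao}) and (\ref{nonres}). Since $\Lambda$ and $\cJ$ are Lipschitz, Lemma \ref{lemintegral} and Proposition \ref{propband} give, uniformly in $\omega\in\cS_A$,
\begin{align*}
J_n~&=~\big(1+O(\tau^{1/9})\big)\,I(f_n)+o(J_n)~,\\
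\cD_n(\rho,\omega)~&=~\Big(\tfrac12\big(S(\rho)-S(\omega)\big)^2+O(\tau^{1/9})\Big)\,I(f_n)+o(J_n)~.
\end{align*}
Also $I(f_n)\leq K\tau$ for large $n$. Letting first $n\to\infty$ and then $\tau\to0$, we find $J_n\to0$ and
\begin{equation}\label{uniform}
\sup_{\omega\in\cS_A}\Big|\frac{\cD_n(\rho,\omega)}{J_n}-\frac12\big(S(\rho)-S(\omega)\big)^2\Big|~\to~0~.
\end{equation}

In particular, for each small $\delta>0$ the hypothesis of Proposition \ref{propdual} holds for large $n$. Hence there are maximizers $\omega_n\to\sigma$ in (\ref{dual}), and
\begin{equation*}
\cD_n(\rho,\sigma)~\leq~\Sigma_n(\rho,\sigma)~\leq~\cD_n(\rho,\omega_n)~.
\end{equation*}
Eq.\ (\ref{uniform}) now gives the asymptotics. The statement about single unitaries follows from Theorem \ref{thmall}(a).\hfill$\square$

\subsection{Making any reservoir non-resonant}\label{secspins}

\begin{proposition}[A few free spins suffice]\label{propspins}
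Let $\xi_1,\xi_2,\ldots$ be independent and uniform in $[0,1]$, and let $m_n/\log n\to\infty$. Almost surely the following holds for all sequences of reservoirs with $\log d_n=O(n)$. If $m_n$ free spins with gaps $\xi_1/\beta,\ldots,\xi_{m_n}/\beta$ are added to the $n$-th reservoir, the resulting sequence is non-resonant.
\end{proposition}
\begin{proof}
A spin with gap $\xi/\beta$ has form factor $1-2q(1-q)(1-\cos t\xi)$, where $q=1/(1+e^\xi)$ and $2q(1-q)\geq\frac13$. Its expectation is at most $1-\frac13(1-\frac{\sin t}t)$. For $|t|\geq\tau$ this is at most $e^{-c_\tau}$ with $c_\tau>0$.

Form factors multiply for independent parts and never exceed $1$. So the integral in (\ref{nonres}) is bounded by the same integral $\cR^{\rm sp}_n(\tau)$ for the added spins alone, and $\E\,\cR_n^{\rm sp}(\tau)\leq\pi e^{-c_\tau m_n}$. Therefore
\begin{equation*}
\E\sum_n(n^2+m_n)^{10}\,\cR_n^{\rm sp}(\tau)~<~\infty~.
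\end{equation*}
Almost surely the summands tend to zero for each of $\tau=1,\frac12,\frac13,\ldots$, and hence for all $\tau>0$. Finally, a system of dimension $d$ has heat capacity at most $\frac14\log^2d+1$ \cite{RW2}. The enlarged reservoir thus has heat capacity $O(n^2+m_n)$.
\end{proof}

\section{Reservoirs at phase transitions}\label{secphase}

\subsection{Fisher information versus heat capacity}

Suppose that $\nu$ gives weight $q$ to an interval of length $w\geq1$. Then $p$ gives weight at least $q/2$ to an interval of length $3w$. Since $\|p'\|_1\geq2\max p$, Eq.\ (\ref{revival}) yields
\begin{equation}\label{window}
J~\geq~\frac{q^2}{9w^2}~.
\end{equation}
A narrow peak in the energy distribution therefore forces dissipation, whatever the total variance is.

\begin{example}[Phase coexistence]
Let $\rho_R=\frac12\gamma_0^{\otimes n}\oplus\frac12\gamma_1^{\otimes n}$, where $\gamma_0$ and $\gamma_1$ are full-rank qubit states of different entropy. Add $m_n\leq n$ spins as in Proposition \ref{propspins}. The energy distribution has two peaks of width $O(\sqrt n)$, at a distance of order $n$. So $C_n$ is of order $n^2$, whereas $J_n\geq c/n$ by (\ref{window}). By Theorem \ref{thmsharp}, for fixed full-rank states with $\Delta S\neq0$, the minimal dissipation exceeds $(\Delta S)^2/2C_n$ by a factor of order at least $n$.
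\end{example}

An advantage over the $1/n$ law also requires a finely tuned temperature. For a fixed Hamiltonian we have $dS(\rho_R)/d\beta=-C/\beta$, so $\int_0^\infty C\,d\beta/\beta\leq\log d$. If $J\leq\alpha\leq\frac14$, then $C\geq1/(2\alpha)$ by (\ref{cramerrao}). The set of $\log\beta$ at which $J\leq\alpha$ thus has Lebesgue measure at most $2\alpha\log d$.

When the energy has a scaling limit, $J$ can be computed from it. The proof is in Appendix \ref{appscaling}.

\begin{proposition}[Scaling limits]\label{propscaling}
Consider a non-resonant sequence, and let $X_n$ have distribution $\nu_n$. Assume that for some $b_n\in\R$ and $w_n\to\infty$:
\begin{enumerate}
\item[(i)] $(X_n-b_n)/w_n$ converges in distribution and has bounded fourth moments;
\item[(ii)] $|z_n(t)|\leq Ke^{-cw_n|t|}$ for all $t$ in a fixed neighbourhood of $0$.
\end{enumerate}
Then the limit has a real-analytic density $F$, and $w_n^2J_n\to I(F)<\infty$. For a Gaussian limit this says $C_nJ_n\to1$.
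\end{proposition}

\subsection{The critical Ising model}

Consider the nearest-neighbour Ising ferromagnet with unit coupling on an $L\times L$ cylinder, with $L$ even and $n=L^2$. We use the boundary conditions of Brascamp and Kunz: a row of fixed $+$ spins is attached at one end, and a row of fixed alternating spins at the other. With $s:=\sinh2\beta$, the partition function is \cite{BK}
\begin{equation}\label{BKformula}
Z(\beta)~=~2^n\prod_{j=1}^{L/2}\prod_{k=1}^{L}\big[(1-s)^2+s\,a_{jk}\big]~,\qquad a_{jk}:=2-\cos\frac{(2j-1)\pi}L-\cos\frac{k\pi}{L+1}~.
\end{equation}
The critical point $s=1$ lies at $\beta_c=\frac12\log(1+\sqrt2)$. The energies are integers, so by (\ref{revival}) the bare model has $J$ bounded away from zero. A few free spins change this.

\begin{corollary}[Erasure with a critical Ising reservoir]
Take this model at $\beta=\beta_c$, and add $m_n\leq n$ spins as in Proposition \ref{propspins}. Then, almost surely, for all fixed full-rank $\rho$ and $\sigma$,
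\begin{equation}
\Sigma_n(\rho,\sigma)~=~\left(\frac{\pi\,(\Delta S)^2}{2\log^2(1+\sqrt2)}+o(1)\right)\frac1{n\log n}~.
\end{equation}
\end{corollary}
\begin{proof}
Put $w_n^2:=\frac4\pi\beta_c^2\,n\log n$. By Theorem \ref{thmsharp} it suffices to verify the hypotheses of Proposition \ref{propscaling} with a standard Gaussian limit. The added spins do not increase $|z_n|$, and their centred energy is $o(w_n)$ in $L^4$. We may therefore check (i) and (ii) for the bare model.

Let $Y_n:=\beta_c(E+\sqrt2\,n)$, where $E$ is the Ising energy. Evaluating (\ref{BKformula}) at $\beta=\beta_c(1+u)$ for small complex $u$ gives
\begin{equation}\label{mgf}
\E\,e^{-uY_n}~=~e^{O(n|u|^2)}\prod_{j,k}\Big(1+\frac\zeta{a_{jk}}\Big)~,\qquad\zeta:=\frac{(1-s)^2}s=8\beta_c^2u^2\big(1+O(u)\big)~.
\end{equation}
The numbers $a_{jk}$ are comparable to $(j^2+k^2)/n$. In particular $a_{jk}\geq c/n$, and at most $Knr$ of them lie below any given $r>0$. Comparison with integrals shows that, for small $r$ and large $n$,
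\begin{equation*}
\sum_{j,k}\frac1{a_{jk}}=\big(1+o(1)\big)\frac{n\log n}{4\pi}~,\qquad\sum_{a_{jk}\geq r}\frac1{a_{jk}}\geq c\,n\log\min\{n,1/r\}~.
\end{equation*}

For $u=v/w_n$ with fixed real $v$, we have $n|u|^2\to0$ and $\max|\zeta/a_{jk}|\to0$. So (\ref{mgf}) tends to $e^{v^2/2}$, which proves (i).

For $u=it$ with small real $t$, we have ${\rm Re}\,\zeta\leq-|\zeta|/2$. Then $\log|1+\zeta/a|\leq-|\zeta|/(4a)$ for $a\geq2|\zeta|$. The other factors contribute at most $\sum_{a_{jk}<2|\zeta|}\log(1+|\zeta|/a_{jk})\leq Kn|\zeta|$, by a dyadic decomposition. For small $t$ and large $n$ the negative term dominates:
\begin{equation*}
\log|z_n(t)|~\leq~-c\,nt^2\log\min\{n,t^{-2}\}~.
\end{equation*}
The right side is at most $-c(w_nt)^2$ for $|t|\leq n^{-1/4}$, and at most $-cw_n|t|$ for larger $|t|$. This proves (ii).
\end{proof}

For $\Delta S>0$ and large $n$, this dissipation lies below the bound of \cite{LP} for all non-interacting reservoirs with the same number of qubits.

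\section{Open questions}

Our constants depend on the smallest eigenvalues of $\rho$ and $\sigma$. We have not determined how fast the residual error of an erasure may tend to zero, as the reservoir grows, before (\ref{introsharp}) fails. The same question arises when the system grows with the reservoir.

Condition (\ref{nonres}) is sufficient for the quadratic law, but we do not claim that it is necessary. It would be useful to verify it for interacting models at criticality without added spins. For models whose specific heat diverges as a power, Proposition \ref{propscaling} suggests a power-law advantage over $1/n$, with a prefactor given by the Fisher information of the limiting energy distribution.

Finally, the optimal unitaries sort the whole spectrum of system and reservoir, and we give no bound on their complexity. It remains open for which local Hamiltonians the value (\ref{introsharp}) can be approached by local driving in a time polynomial in $n$.

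\appendix

\section{Non-negative band-limited approximation}\label{appapprox}

\begin{lemma}[Approximation of $g$]\label{lemapprox}
Let $0<\tau\leq1$. For every reservoir there is an integrable $f\geq0$, with $\hat f$ supported in $[-2\tau,2\tau]$, such that
\begin{equation*}
\|f-g\|_1~\leq~K_\tau(1+C)^{1/4}\,\cR(\tau)^{1/8}~.
\end{equation*}
\end{lemma}
\begin{proof}
Constants may depend on $\tau$. Write $V:=1+C$ and $\cR:=\cR(\tau)\leq\pi$, and translate $g$ to have mean zero. As $0\leq g\leq1$ and $g$ has variance $V$, we have $\|g\|_2\leq1$ and $\|\br xg\|_2\leq2\sqrt V$.

Let $g_0:=g*\varphi_\tau$, with $\varphi_\tau$ from the proof of Proposition \ref{propband}, and $u:=g-g_0$. Since $|\hat g|^2=|z|^2/(1+t^2)$, Plancherel's theorem gives $\|u\|_2\leq\cR^{1/2}$. Young's inequality gives $\|g_0'\|_2\leq K$ and $\|\br xu\|_2+\|\br xg_0'\|_2\leq K\sqrt V$. By Carlson's inequality,
\begin{equation*}
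\|u\|_1~\leq~K\|u\|_2^{1/2}\,\|\br xu\|_2^{1/2}~\leq~K\cR^{1/4}V^{1/4}~.
\end{equation*}

It remains to remove the negative part $h$ of $g_0$. Note that $h\leq|u|$. For $k\in\mathbb Z$ let $h_k:=\max_{[k,k+1]}h$. Then $h_k^2\leq\int_k^{k+1}(h^2+2h|g_0'|)$, and so
\begin{equation*}
\sum_kh_k^2\leq K\cR^{1/2}~,\qquad\sum_k\br k^2h_k^2\leq KV~.
\end{equation*}
Carlson's inequality for sequences gives $\sum_kh_k\leq K\cR^{1/8}V^{1/4}$. Since $(\sin y/y)^2\geq\frac12$ for $|y|\leq1$, the function
\begin{equation*}
f(x)~:=~g_0(x)+2\sum_kh_k\left(\frac{\sin\tau(x-k)}{\tau(x-k)}\right)^2
\end{equation*}
is non-negative, and it has the other required properties.
\end{proof}

\section{Fisher information in a scaling limit}\label{appscaling}

We prove Proposition \ref{propscaling}. By (ii), the characteristic function of the limit decays exponentially. The limit therefore has a real-analytic density $F$, which is positive almost everywhere. By (i), $C_n/w_n^2$ converges to the variance of $F$, which is positive.

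Fix $\tau$ such that (ii) holds on $[-2\tau,2\tau]$. With $w:=w_n$, set
\begin{equation*}
F_n(x):=w\,p_n(b_n+wx)~,\qquad G_n(x):=w\,(p_n*\varphi_\tau)(b_n+wx)~,\qquad u_n:=F_n-G_n~.
\end{equation*}
Then $w^2J_n=I(F_n)$ and $|F_n'|\leq wF_n$.

By Plancherel's theorem, $\|u_n\|_2^2$ and $\|u_n'\|_2^2$ are at most $w^3\cR_n(\tau)=o(w^{-17})$. For large $n$, the norms $\|u_n\|_2$, $\|u_n'\|_2$, and hence $\|u_n\|_\infty$, are at most $\delta:=w^{-8}$.

By (ii), $|\hat G_n(t)|\leq Ke^{-c|t|}$ for all $t$. By (i), the derivatives of $\hat G_n$ up to order four are uniformly bounded. Interpolation on unit intervals shows that $\hat G_n'$ and $\hat G_n''$ also decay exponentially, uniformly in $n$. As $\hat G_n\to\hat F$ pointwise, Fourier inversion gives
\begin{equation*}
G_n\to F~~\text{and}~~G_n'\to F'~~\text{uniformly}~,\qquad|G_n(x)|+|G_n''(x)|\leq K\br x^{-2}~.
\end{equation*}
In particular, $F_n'^2/F_n\to F'^2/F$ locally in measure.

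It remains to dominate this convergence. The function $G_n+\delta$ is non-negative. Choose $K$ such that $B:=K\br x^{-2}+\delta$ bounds both $G_n(x)+\delta$ and $|G_n''|$ on $[x-1,x+1]$. Taylor's formula with step $\pm\sqrt{(G_n(x)+\delta)/B}$ then gives $G_n'^2\leq K(G_n+\delta)B$.

Where $F_n>\delta$ we have $G_n+\delta\leq3F_n$, so $F_n'^2/F_n\leq KB+2u_n'^2/\delta$. Where $F_n\leq\delta$ we have $F_n'^2/F_n\leq w^2\delta$. In both cases,
\begin{equation*}
\frac{F_n'^2}{F_n}~\leq~K\br x^{-2}\,+\,Kw^2\delta\,+\,\frac{2u_n'^2}\delta~.
\end{equation*}
The integrals of the last two terms over $|x|\leq w$ tend to zero. The region $|x|>w$ contributes at most $w^2\int_{|x|>w}F_n=O(w^{-2})$ to $I(F_n)$, by the bound on fourth moments. Dominated convergence gives $I(F_n)\to I(F)<\infty$.\hfill$\square$

\end{document}
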